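# ON THE CONVERGENCE OF A LEARNING ALGORITHM FOR 2-PERSON ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tanaka and Homma [1] proved that a regularized pseudogradient algorithm, in which each player observes only his own action and random payoff, converges with probability one (w. p. 1) to a solution of a matrix game. Their proof compares the iterates with the saddle points of regularized games. Its difficult part lies in two lemmas quoted from Nazin and Poznyak [2]: these saddle points converge, and they satisfy a Lipschitz estimate in three parameters.

Later work known to us does not give this theorem. Tatarenko and Kamgarpour [3] treat general monotone games. They also follow the regularized solutions, and their conditions on the parameters exclude some sequences allowed in [1]. Fiegel et al. [4] avoid the regularized solutions, but for a different algorithm with bounded payoffs. In deterministic continuous time, Cominetti, Peypouquet and Sorin [5] obtain convergence for a regularization parameter of bounded variation.

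We give a proof which uses no regularized saddle point, so that both lemmas become unnecessary. We write down a pair of mixed strategies which is an *affine function of the parameters*, and verify one inequality for it by direct computation. Besides the min-max theorem, we use only Farkas' lemma and the convergence of $L^2$-bounded martingales. The argument proves Theorem 1 of [1] with fewer hypotheses, identifies the limit, and also gives the mean square theorem of [1]. The rate estimate of [1] is not treated.

A multiplier for the problem of selecting one solution is a known device in the exact regularization of linear and convex programs (see [6] and [7]). The weighted norm and the one-step expansion in Section 4 come from [1]. What we believe to be new is the pair (5) and its use through Lemma 1. We know [2] only through the account in [1].

## 2. Formulation of the game

Players I and II have $m\ge2$ and $l\ge2$ pure strategies. Given the past and the pair $(i,j)$ chosen in a play, their payoffs $\xi$ and $\eta$ have means $r_{ij}$ and $-r_{ij}$, and finite second moments $R^{(1)}_{ij}$ and $R^{(2)}_{ij}$. Let $A=(r_{ij})$, and let $v$ be the value of the game with payoff $p^TAq$.

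We write a pair of mixed strategies as $z=(p,q)\in\mathbb R^{m+l}$, and put
$$S^k_\varepsilon=\Big\{x\in\mathbb R^k;\ x_i\ge\varepsilon,\ \sum_i x_i=1\Big\},\qquad Z_\varepsilon=S^m_\varepsilon\times S^l_\varepsilon,\qquad e=(1,\dots,1)\in\mathbb R^{m+l}.$$
The norm is Euclidean, and inequalities between vectors are coordinatewise. Define a linear map $J$ by
$$J(p,q)=(\bar Aq,\,-\bar A^Tp),\qquad \bar A=(r_{ij}-v).$$
It is skew-symmetric:
$$\langle Jz,z'\rangle=-\langle z,Jz'\rangle,\qquad \langle Jz,z\rangle=0. \tag{1}$$
By the min-max theorem, the saddle points of the game form the nonempty polytope
$$Z^*=\{z\in Z_0;\ Jz\le0\}.$$

## 3. Regularization and comparison strategies

The regularized game of [1] has strategy set $Z_\varepsilon$ and payoff $p^TAq-\frac\delta2(\|p\|^2-\|q\|^2)$ for player I. Along the simplices, the players' gradients in this game are given by $Jz-\delta z$. Throughout, the parameters are nonrandom and satisfy
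$$0<\varepsilon_n<\min(1/m,1/l),\qquad 0<\delta_n\to0,\qquad \varepsilon_n/\delta_n\to\mu\in[0,\infty). \tag{2}$$
In particular $\varepsilon_n\to0$. The limit of the algorithm will be
$$z^*=(p^*,q^*)=\text{the point of }Z^*\text{ nearest to }\mu Je. \tag{3}$$

We recall the affine form of Farkas' lemma [8, Corollary 7.1h]. If a solvable linear system $Bz\le b$ implies $\langle c,z\rangle\le\beta$, then there is $\lambda\ge0$ such that $\langle c,z\rangle-\beta\le\langle\lambda,Bz-b\rangle$ for all $z$.

By (3), the inequalities defining $Z^*$ imply $\langle\mu Je-z^*,z-z^*\rangle\le0$. Apply Farkas' lemma, and discard the terms coming from the constraints of $Z_0$, which are nonpositive on $Z_0$. This gives a vector $u=(u',u'')\ge0$ in $\mathbb R^{m+l}$ such that
$$\langle\mu Je-z^*,\,z-z^*\rangle\le\langle u,Jz\rangle\qquad\text{for all }z\in Z_0. \tag{4}$$

Our comparison strategies are
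$$w[n]=y[n]+\varepsilon_ne+\delta_nu,\qquad y[n]=(s_np^*,\,t_nq^*), \tag{5}$$
where $s_n=1-m\varepsilon_n-\delta_n\sum_iu'_i$ and $t_n=1-l\varepsilon_n-\delta_n\sum_ju''_j$, so that each block of $w[n]$ has sum one. Thus $w[n]$ is a fixed affine function of $(\varepsilon_n,\delta_n)$, and both $y[n]$ and $w[n]$ tend to $z^*$.

The theorems rest on the following two lemmas.

**LEMMA 1.** *There are numbers $\rho_n\to0$ such that, for all large $n$, we have $w[n]\in Z_{\varepsilon_n}$ and*
$$\langle Jz-\delta_nz,\ z-w[n]\rangle\le-\delta_n\|z-w[n]\|^2+\delta_n\rho_n\qquad\text{for all }z\in Z_{\varepsilon_n}. \tag{6}$$

PROOF. Take $n$ so large that $s_n,t_n\ge0$, and omit the index $n$. Then $w\in Z_\varepsilon$ and $Jy=(t\bar Aq^*,-s\bar A^Tp^*)\le0$. For $z\in Z_\varepsilon$ we have $z\ge\varepsilon e$, and hence
$$\langle z,Jy\rangle\le\varepsilon\langle e,Jy\rangle=-\varepsilon\langle Je,y\rangle.$$
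Together with (1), (4) and (5), this gives
$$\begin{aligned}\langle Jz,z-w\rangle&=\langle z,Jy\rangle+\varepsilon\langle Je,z\rangle-\delta\langle u,Jz\rangle\\&\le\varepsilon\langle Je,z-y\rangle-\delta\langle\mu Je-z^*,z-z^*\rangle.\end{aligned}$$
Divide by $\delta$ and subtract $\langle w,z-w\rangle$ from both sides:
$$\begin{aligned}\frac1\delta\langle Jz-\delta z,z-w\rangle+\|z-w\|^2\le{}&\Big\{\frac\varepsilon\delta\langle Je,z-y\rangle-\mu\langle Je,z-z^*\rangle\Big\}\\&+\Big\{\langle z^*,z-z^*\rangle-\langle w,z-w\rangle\Big\}.\end{aligned}\tag{7}$$
Since $\varepsilon/\delta\to\mu$ and $y,w\to z^*$, both braces tend to zero uniformly on the bounded set $Z_0$. ∎

The second lemma is a standard fact about real sequences (see [9] for the case $b_n\ge0$).

**LEMMA 2.** *Suppose that, for all large $n$, we have $d_n\ge0$, $0\le a_n\le1$ and*
$$d_{n+1}\le(1-a_n)d_n+a_n\rho_n+b_n. \tag{8}$$
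*If $\sum a_n=\infty$, $\rho_n\to0$, and $\sum b_n$ converges (not necessarily absolutely), then $d_n\to0$.*

PROOF. Put $T_n=\sum_{k\ge n}b_k$, so that $T_n\to0$, and fix $\tau>0$. For large $n$ we have $\rho_n+T_n\le\tau$, and then (8) gives
$$d_{n+1}+T_{n+1}-\tau\le(1-a_n)(d_n+T_n-\tau).$$
Iterating, and using $\sum a_n=\infty$, we obtain $\limsup d_n\le\tau$. ∎

## 4. Learning algorithm

We recall the algorithm of [1]. At stage $n+1$ the players independently draw pure strategies $i$ and $j$ from $p[n]$ and $q[n]$. They receive $\xi[n+1]$ and $\eta[n+1]$, and form the numbers
$$\varphi=\frac{\xi[n+1]}{p_i[n]}-\delta_{n+1},\qquad \psi=\frac{\eta[n+1]}{q_j[n]}-\delta_{n+1}.$$
Let $G\in\mathbb R^m$ have $i$-th coordinate $\varphi$ and all other coordinates $-\varphi/(m-1)$. Let $H\in\mathbb R^l$ have $j$-th coordinate $\psi$ and all other coordinates $-\psi/(l-1)$. With nonrandom step sizes $\gamma_n>0$, the new strategies are
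$$p[n+1]=\pi_{S^m_{\varepsilon_{n+1}}}\{p[n]+\gamma_{n+1}G\},\qquad q[n+1]=\pi_{S^l_{\varepsilon_{n+1}}}\{q[n]+\gamma_{n+1}H\}. \tag{9}$$
Of the projection we use only that $\pi_S\{x\}\in S$ and $\|\pi_S\{x\}-x'\|\le\|x-x'\|$ for all $x'\in S$. We write $z[n]=(p[n],q[n])$.

Our standing assumptions, (2) and $\gamma_n>0$, are conditions (a) and (b) of [1]. The other conditions keep their labels from that paper.

**THEOREM 1.** *Suppose that*

(c) $\sum\gamma_n\delta_n=\infty$,

(e) $\sum\gamma_{n+1}^2/\varepsilon_n<\infty$,

(f) $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$,

(g) $\sum|\delta_{n+1}-\delta_n|<\infty$.

*Then, from any initial pair of mixed strategies, the sequence $z[n]$ given by (9) converges w. p. 1 to the saddle point $z^*$ defined in (3).*

Theorem 1 of [1] assumes in addition (d), that $\sum\gamma_n^2\delta_n^2<\infty$, and (h), that $\varepsilon_n/\delta_n$ has bounded variation.

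PROOF. We consider only $n$ large enough for Lemma 1. The letter $K$ denotes nonrandom constants independent of $n$, and $\mathrm E_n$ denotes expectation given the first $n$ plays. By (e), $\gamma_n\to0$. Put
$$N(p,q)=\frac{m-1}m\|p\|^2+\frac{l-1}l\|q\|^2,$$
$$d_n=N(z[n]-w[n]),\qquad \Delta_n=|\delta_{n+1}-\delta_n|+\|w[n+1]-w[n]\|.$$
Since $\frac12\|z\|^2\le N(z)\le\|z\|^2$ and $w[n]\to z^*$, it suffices to prove that $d_n\to0$ w. p. 1.

Let $g[n+1]\in\mathbb R^{m+l}$ have $\varphi$ in place $i$ of the first block, $\psi$ in place $j$ of the second block, and zeros elsewhere. For any $x\in\mathbb R^m$ with coordinate sum zero,
$$\frac{m-1}m\langle G,x\rangle=\varphi x_i,\qquad \frac{m-1}m\|G\|^2=\varphi^2,$$
and likewise for $H$. As $w[n+1]\in Z_{\varepsilon_{n+1}}$, the projection property gives
$$d_{n+1}\le N(z[n]-w[n+1])+X_n+\gamma_{n+1}^2\|g[n+1]\|^2, \tag{10}$$
where $X_n=2\gamma_{n+1}\langle g[n+1],\,z[n]-w[n+1]\rangle$. The first term on the right is at most $d_n+K\Delta_n$.

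Averaging over $(i,j)$ with the weights $p_i[n]q_j[n]$, we find
$$\mathrm E_n\,g[n+1]=(Aq[n],\,-A^Tp[n])-\delta_{n+1}z[n], \tag{11}$$
$$\mathrm E_n\|g[n+1]\|^2\le2\sum_{i,j}\Big(\frac{q_j[n]}{p_i[n]}R^{(1)}_{ij}+\frac{p_i[n]}{q_j[n]}R^{(2)}_{ij}\Big)+4\delta_{n+1}^2\le\frac K{\varepsilon_n}. \tag{12}$$
Both blocks of $z[n]-w[n+1]$ have sum zero, so we may replace $A$ by $\bar A$ when we use (11) to compute $\mathrm E_nX_n$. All quantities in (6) are bounded, so changing $\delta_n$ to $\delta_{n+1}$, or $w[n]$ to $w[n+1]$, alters either side by at most $K\Delta_n$. Hence, with $a_n=2\gamma_{n+1}\delta_{n+1}$, Lemma 1 at $z=z[n]$ gives
$$\mathrm E_nX_n=2\gamma_{n+1}\langle Jz[n]-\delta_{n+1}z[n],\ z[n]-w[n+1]\rangle\le-a_nd_n+a_n\rho_n+K\Delta_n.$$
Inserting this in (10), we obtain the recursion (8) with
$$b_n=(X_n-\mathrm E_nX_n)+\gamma_{n+1}^2\|g[n+1]\|^2+K\Delta_n. \tag{13}$$

Each of the three terms in (13) has a convergent sum w. p. 1. The first is a martingale difference whose variance is at most $K\gamma_{n+1}^2/\varepsilon_n$ by (12), so by (e) its partial sums form an $L^2$-bounded martingale. The second is nonnegative and has summable expectations, again by (12) and (e). The third is summable by (f) and (g), because $w[n]$ is affine in $(\varepsilon_n,\delta_n)$.

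Finally, $a_n\to0$, and $\sum a_n=\infty$ by (c). Lemma 2, applied to each sample path on which $\sum b_n$ converges, gives $d_n\to0$ w. p. 1. ∎

The same recursion yields Theorem 2 of [1], without its conditions (d′) and (h′).

**THEOREM 2.** *Suppose that* (c) *holds, together with conditions* (e′), (f′), (g′) *of* [1], *that is,*
$$\frac{\gamma_{n+1}^2}{\varepsilon_n}+|\varepsilon_{n+1}-\varepsilon_n|+|\delta_{n+1}-\delta_n|=o(\gamma_{n+1}\delta_{n+1}).$$
*Then $\mathrm E\|z[n]-z^*\|^2\to0$.*

PROOF. We have $\gamma_{n+1}=o(\varepsilon_n\delta_{n+1})$, so $\gamma_n\to0$. Beyond the standing assumptions, this is all that was used to derive (8) with (13). By (12) and the hypothesis, $\mathrm Eb_n=o(a_n)$. Thus $\mathrm Ed_{n+1}\le(1-a_n)\mathrm Ed_n+o(a_n)$, and Lemma 2 gives $\mathrm Ed_n\to0$. ∎

The following remarks are not needed for the proofs above.

REMARK 1. The point (3) is the same limit as in [1], namely the limit of the regularized saddle points. Indeed, let $z$ be the saddle point of the regularized game with parameters $(\varepsilon_n,\delta_n)$. The first-order conditions of the two players make the left side of (6) nonnegative. Therefore $\|z-w[n]\|^2\le\rho_n$, and these saddle points tend to $z^*$.

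REMARK 2. Condition (f) can also be omitted from Theorem 1. The numbers $\mu_n=\sup_{k\ge n}\varepsilon_k/\delta_k$ decrease to $\mu$. In (5), and in $s_n$ and $t_n$, replace $\varepsilon_n$ by $\mu_n\delta_n\ge\varepsilon_n$. Then $w[n]$ still lies in $Z_{\varepsilon_n}$ for large $n$. The right side of (7) gains only the term $(\mu_n-\varepsilon_n/\delta_n)\langle Je,z\rangle$, which tends to zero uniformly, so Lemma 1 remains true. By (g), $\mu_n\delta_n$ is a product of two sequences of bounded variation, and so has bounded variation. Hence $\sum\Delta_n<\infty$, which was the only use of (f).

For example, let $\gamma_n$, $\varepsilon_n$ and $\delta_n$ be, for large $n$, positive constant multiples of $n^{-\alpha}$, $n^{-\beta}$ and $n^{-\sigma}$, where $\beta\ge\sigma>0$ and $\alpha+\sigma\le1$. The algorithm converges w. p. 1 if $2\alpha-\beta>1$, and in mean square if $\alpha>\beta+\sigma$. When $\beta>\sigma$ we have $\mu=0$, and the limit is the saddle point of least norm.
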